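# Random Worlds for Many Agents: Only Knowing by Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

The random-worlds method derives degrees of belief from a knowledge base by counting its models. We extend it to propositional knowledge bases about the nested beliefs of introspective (K45) agents, written in Halpern and Lakemeyer's language of only knowing. The models we count are finite belief hierarchies, and their number is a tower of exponentials. Nevertheless, as the vocabulary grows, the probability of any formula given a consistent knowledge base converges to a rational number, which is the same for all sufficiently deep hierarchies. The limit is computable in polynomial space, and with two or more agents it is PSPACE-complete to decide whether it is 1. Counting recovers the Halpern–Lakemeyer axioms, the beliefs that follow from only knowing an objective formula, and stable expansions. The agents' degrees of belief about one another's degrees of belief also converge in distribution. When common knowledge is approximated level by level, the degree of belief is eventually periodic but need not converge. Knowledge bases may not themselves contain probability statements.

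## 1 Introduction

Levesque's logic of only knowing [13] lets us say that a knowledge base is all that an agent knows, and so draw conclusions from what it leaves out. Halpern and Lakemeyer [9] extended the logic to many agents with an axiom system AX′. In their logic, if Jack knows that a default about birds is all that Jill knows, he can work out that she believes that Tweety flies. As they point out, Jack is rarely so well informed. He may know just part of her knowledge base, or know that she has learned one of two things without knowing which. The logic then leaves her ignorance undetermined, and it cannot say that one possibility is more likely than another.

For knowledge bases that do not mention beliefs there is a standard remedy, the *random-worlds* method [1]. Treat the finite models of the knowledge base as equally likely, compute the fraction that satisfy the query, and pass to the limit. For first-order knowledge bases with unary predicates the limit is well behaved [5]. With a binary predicate it may not exist, and its existence is undecidable [6].

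Less is known about knowledge bases that describe beliefs. Halpern and Kapron [8] proved unconditional zero-one laws for validity in Kripke structures. The work closest to ours is that of Rosati and Gottlob [17]. They connected asymptotic conditional probability with minimal knowledge, for one agent and a knowledge base without nested modalities. We know of no convergence theorem for nested beliefs of several agents.

The natural objects to count are belief hierarchies of finite depth [2, 4]. Two difficulties arise. The size of each level is an exponent at the next level, so an asymptotically negligible difference at one level can decide the answer at the next. It is also not clear that the answer is independent of the depth at which the hierarchies are cut off.

We prove the following for propositional formulas of the multi-agent language of only knowing, with the limit taken as the vocabulary grows.

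1. For every query $\varphi$ and AX′-consistent knowledge base $\psi$, the degree of belief $\Pr(\varphi\mid\psi)$ exists and is rational. It is the same at every depth at which the formulas can be evaluated, and it is given by a maximum-entropy rule.
2. It is computable in polynomial space, so it is no harder than ordinary multi-agent belief logic.
3. Only knowing can be derived from counting. The formulas that have models are the AX′-consistent ones. Given that an agent knows an objective formula, she almost surely has the basic beliefs of an agent who only knows it. Given that her knowledge base contains a basic formula with at least one stable expansion, together with unknown further facts, its expansions are equally likely and share all the probability.
4. If each agent treats the alternatives that she considers possible as equally likely, then her higher-order probabilistic beliefs converge in distribution to a finite rational limit. Every finite rational hierarchy arises from some knowledge base, if auxiliary propositions are allowed.
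5. If a formula is mutually known up to level $\ell$, the degree of belief is eventually periodic in $\ell$. It can alternate between 0 and 1 forever.

Section 2 reviews only knowing and defines the structures that we count. Section 3 proves the convergence and complexity theorems. Section 4 relates counting to only knowing and to nonmonotonic reasoning. Section 5 treats higher-order degrees of belief, and Section 6 treats common knowledge. Section 7 discusses what remains open.

## 2 Only Knowing in Finite Structures

Fix a number $n\ge 1$ of agents. The formulas of $\mathcal{ONL}_n$ are built from primitive propositions, *true* and *false*, using the Boolean connectives and the operators $L_i$ and $N_i$ for $1\le i\le n$. We read $L_i\varphi$ as "$i$ knows at least $\varphi$" and $N_i\neg\varphi$ as "$i$ knows at most $\varphi$", and write $O_i\varphi$ for their conjunction. We use "know" and "believe" interchangeably.

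A formula is *$i$-subjective* if it is a Boolean combination of formulas $L_i\varphi$ and $N_i\varphi$. It is *$i$-objective* if it is a Boolean combination of primitive propositions and formulas $L_j\varphi$ and $N_j\varphi$ with $j\ne i$. It is *basic* if it contains no $N_j$. Its *depth* is the greatest nesting of modal operators in it.

The system AX′ uses an extra operator $\mathit{Val}$, with dual $\mathit{Sat}$. It has the propositional tautologies and modus ponens, the distribution axiom and necessitation rule for each of $L_i$, $N_i$ and $\mathit{Val}$, and the following axioms.

- **A4.** $\sigma\Rightarrow L_i\sigma\wedge N_i\sigma$, for $i$-subjective $\sigma$.
- **A5′.** $\mathit{Sat}(\neg\alpha)\Rightarrow(N_i\alpha\Rightarrow\neg L_i\alpha)$, for $i$-objective $\alpha$.
- **V2.** $\mathit{Sat}(\varphi)$, for satisfiable propositional $\varphi$.
- **V3.** For $i$-objective $\alpha,\beta_u,\gamma,\delta_w$:
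$$\bigwedge_u \mathit{Sat}(\alpha\wedge\beta_u)\wedge\bigwedge_w \mathit{Sat}(\gamma\wedge\delta_w)\wedge \mathit{Val}(\alpha\vee\gamma)\ \Rightarrow\ \mathit{Sat}\Big(L_i\alpha\wedge\bigwedge_u\neg L_i\neg\beta_u\wedge N_i\gamma\wedge\bigwedge_w\neg N_i\neg\delta_w\Big).$$
- **V4.** $\mathit{Sat}(\alpha)\wedge \mathit{Sat}(\sigma)\Rightarrow \mathit{Sat}(\alpha\wedge\sigma)$, for $i$-objective $\alpha$ and $i$-subjective $\sigma$.

Provability ($\vdash$) and consistency refer to AX′. Outside the proof of Theorem 4.1, formulas do not contain $\mathit{Val}$. We need one fact about the system.

**Proposition 2.1** ([9, Proposition 5.1]). *If $\varphi\in\mathcal{ONL}_n$ is not provable, then $\neg \mathit{Val}(\varphi)$ is provable.*

Our structures are the $k$-structures of Belle and Lakemeyer [2], taken over a finite vocabulary $\Phi$. They descend from the knowledge structures of Fagin, Halpern and Vardi [4].

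**Definition 2.2.** The *states* $S_i^k$ and *alternatives* $\Omega_i^k$ of agent $i$ at depth $k$ are given by
$$S_i^0=\{*\},\qquad \Omega_i^k=2^\Phi\times\prod_{j\ne i}S_j^k,\qquad S_i^{k+1}=\{e: e\subseteq\Omega_i^k\}.$$
A *world* consists of a truth assignment and one state for each agent. The states need not have equal depth. A formula is evaluated at worlds whose states are all at least as deep as the formula. If agent $i$'s state is $e\in S_i^{k+1}$, then

- $L_i\varphi$ holds if $\varphi$ holds at the world $(o,e)$ for every $o\in e$;
- $N_i\varphi$ holds if $\varphi$ holds at the world $(o,e)$ for every $o\in\Omega_i^k\setminus e$.

These structures have the three features of Levesque's semantics singled out in [9]. Evaluating $N_i$ leaves $i$'s state unchanged. The operators $L_i$ and $N_i$ range over complementary parts of a fixed set. Every subset of that set is a state.

The truth of an $i$-objective formula depends only on an alternative for $i$. We write $[\beta]_i^k$ for the set of alternatives in $\Omega_i^k$ that satisfy $\beta$, and $|\beta|_i^k$ for its size. Indices are dropped when they are clear. It is convenient to let $0$ name an outside observer. Thus every formula is $0$-objective, and $\Omega_0^k=2^\Phi\times\prod_{j=1}^n S_j^k$ is the set of worlds of depth $k$.

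**Definition 2.3.** If $|\psi|_0^k>0$, let
$$\Pr{}_{\Phi,k}(\varphi\mid\psi)=\frac{|\varphi\wedge\psi|_0^k}{|\psi|_0^k}.$$

If Jack only knows an objective formula $\psi$, then his state is $[\psi]$. For objective $\varphi$, this ratio is then the proportion of his alternatives that satisfy $\varphi$.

We let the vocabulary grow, to represent the many facts that a knowledge base does not mention. Throughout, $\Phi_0\subseteq\Phi$ is a fixed set of $m$ propositions that includes all those in the formulas under discussion, and
$$g=2^{|\Phi|-m}.$$
Changing the truth values of propositions outside $\Phi_0$ does not affect these formulas. So **every count $|\beta|_i^k$ is a multiple of $g$**.

We also need a way to remove introspection. An occurrence of $L_j\chi$ or $N_j\chi$ in a formula is *$j$-active* if it is not in the scope of an operator of another agent. Its truth value depends only on $j$'s state. A *$j$-guess* $t$ assigns a truth value to each $j$-active occurrence. A state *confirms* $t$ if these are the values that the occurrences have there.

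If $\chi$ is the whole formula or the body of a $j$-active occurrence, let $\chi^t$ result from replacing the outermost $j$-active occurrences in $\chi$ by their guessed values. The formula $\chi^t$ is $j$-objective.

**Lemma 2.4.** *A state $e$ of agent $j$ confirms $t$ iff the following hold for all $j$-active occurrences: $t$ makes $L_j\chi$ true exactly when $e\subseteq[\chi^t]$, and $t$ makes $N_j\chi$ true exactly when $[\neg\chi^t]\subseteq e$.*

**Proof.** If $t$ gives the correct values to the active occurrences inside $\chi$, then $\chi$ and $\chi^t$ agree at every world $(o,e)$. Both directions follow by induction, starting with the innermost occurrences. ∎

## 3 The Counting Approach

We begin with an example that shows why ordinary asymptotics is not enough.

**Example 3.1.** Take two agents, and let $\alpha=p\vee L_2q$ and $\alpha'=q\vee L_2(p\wedge q)$. Among agent 1's alternatives,
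$$|\alpha|=\tfrac12\big(|\Omega_1|+|L_2q|\big),\qquad |\alpha'|=\tfrac12\big(|\Omega_1|+|L_2(p\wedge q)|\big).$$
The ratio of these counts tends to 1. However, $L_1\alpha$ holds at $2^{|\alpha|}$ states and $L_1\alpha'$ at $2^{|\alpha'|}$ states, and $|\alpha|-|\alpha'|\ge g$. So the probability of $L_1\alpha$ given $L_1\alpha\vee L_1\alpha'$ tends to 1. The answer comes from terms that are negligible one level down.

We therefore compare counts exactly. Fix a bound $a$ on the number of modal operators in a formula, and put
$$M=2n\cdot 2^m\cdot 3^a.$$
Call $\Phi$ *large* if $2^g\ge 2M$. For fixed $n$, this requires only $O(\log(m+a+2))$ propositions outside $\Phi_0$.

### 3.1 Comparing Counts

Let $t$ be a $j$-guess for a formula $\beta$, and let $J$ be a set of $j$-active occurrences that $t$ makes false. Let $\alpha_{t,J}$ be the conjunction of the formulas $\chi^t$, taken over the $j$-active occurrences $L_j\chi$ that are true under $t$ or belong to $J$. Define $\gamma_{t,J}$ in the same way from the occurrences $N_j\chi$. We write $\alpha_t$ and $\gamma_t$ when $J$ is empty.

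Distinct occurrences contribute disjoint parts of $\beta$. So $\alpha_{t,J}\wedge\gamma_{t,J}$ has no more operators than $\beta$. It has smaller depth, unless $\beta$ is propositional.

For $j$-objective $\alpha$ and $\gamma$, the number of states $e$ with $[\neg\gamma]\subseteq e\subseteq[\alpha]$ is
$$2^{|\alpha\wedge\gamma|}\ \text{ if }|\neg\alpha\wedge\neg\gamma|=0,\qquad\text{and }0\text{ otherwise.}\tag{1}$$

Now let $\beta$ be $i$-objective. An *index* for $\beta$ consists of a truth assignment $v$ to $\Phi_0$ and a pair $(t_j,J_j)$ as above for each agent $j\neq i$, such that $v$ and the guesses make $\beta$ true. Write $\alpha_j,\gamma_j$ for $\alpha_{t_j,J_j},\gamma_{t_j,J_j}$. The index is *feasible* if $|\neg\alpha_j\wedge\neg\gamma_j|_j^{k-1}=0$ for all $j\neq i$. Its *sign* is $(-1)^{\sum_j|J_j|}$, and its *exponent* is $\sum_{j\ne i}|\alpha_j\wedge\gamma_j|_j^{k-1}$.

**Lemma 3.2.** *Let $\beta$ be $i$-objective with at most $a$ operators, and let $k\geq 1$ be at least its depth. Then $\beta$ has at most $2^m3^a$ indices, and*
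$$|\beta|_i^k=g\sum_{r\text{ feasible}}\mathrm{sign}(r)\,2^{\mathrm{exponent}(r)}.$$

**Proof.** In an index, each active occurrence is true, or false and in $J_j$, or false and outside $J_j$. This gives the bound.

Group the alternatives that satisfy $\beta$ according to their assignment to $\Phi_0$ and the guesses that their states confirm. A group has size $g$ times the product over $j\ne i$ of the number of states that confirm $t_j$. By Lemma 2.4, these are the states that satisfy the inclusions attached to the true occurrences, and none of the inclusions attached to the false ones. By inclusion–exclusion, their number is
$$\sum_{J}(-1)^{|J|}\ \#\{e:[\neg\gamma_{t_j,J}]\subseteq e\subseteq[\alpha_{t_j,J}]\}.$$
Apply (1) and multiply out. ∎

A *sum* is a list $X$ of at most $n$ pairs $(j,\beta)$, where $1\le j\le n$ and $\beta$ is a $j$-objective formula with at most $a$ operators. Its value $|X|^k$ is the total of the counts $|\beta|_j^k$. Exponents are values of sums, and feasibility is tested by comparisons with the empty sum. This closure is what makes an induction possible.

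The next proof reads a sign off the largest exponent that survives cancellation. That is the classical way to compare exponential terms [11], and it also underlies power circuits [16].

**Lemma 3.3.** *Let $X$ and $Y$ be sums whose formulas have depth at most $d$. The sign of $|X|^k-|Y|^k$ is the same for all large $\Phi$ and all $k\ge d$.*

**Proof.** We use induction on $d$. Suppose that $d=0$. By symmetry, $z=|S_j^k|$ does not depend on $j$. So $|\beta|_j^k=g\,z^{n-1}c_\beta$, where $c_\beta$ is the number of assignments to $\Phi_0$ that satisfy $\beta$. The sign is determined by the numbers $c_\beta$.

Suppose that $d\ge1$, and expand every count in $X$ and $Y$ by Lemma 3.2. This gives at most $M$ indices. Their feasibility and the order of their exponents, including ties, are determined by comparisons at depth $k-1$ between sums whose formulas have depth at most $d-1$. By induction, these do not depend on $\Phi$ or $k$. Collect the terms with equal exponents and discard those that cancel. We obtain
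$$|X|^k-|Y|^k=g\,(c_12^{y_1}+\dots+c_s2^{y_s}),\qquad y_1>\dots>y_s.$$
Here $s$ and the nonzero integers $c_u$ are independent of $\Phi$ and $k$, and $\sum_u|c_u|\le M$.

If $s=0$, the difference is zero. Otherwise, the exponents are multiples of $g$, so $y_u\le y_1-g$ for $u>1$. The terms after the first therefore total at most $M2^{y_1-g}\le\frac12 2^{y_1}$ in absolute value. The sign is that of $c_1$. ∎

From now on we speak of one sum being larger than, or equal to, another without mentioning $\Phi$ and $k$.

### 3.2 The Limit

Call a $j$-guess $t$ *realizable* if

- $|\neg\alpha_t\wedge\neg\gamma_t|=0$;
- $|\alpha_t\wedge\neg\chi^t|>0$ for every $j$-active $L_j\chi$ that $t$ makes false;
- $|\gamma_t\wedge\neg\chi^t|>0$ for every $j$-active $N_j\chi$ that $t$ makes false.

By Lemma 3.3, this does not depend on the depth or on the choice of a large $\Phi$.

**Lemma 3.4.** *Let $\Phi$ be large. If $t$ is not realizable, no state confirms it. If it is realizable, the number of states that confirm it is $(1-\theta)2^{|\alpha_t\wedge\gamma_t|}$, where $0\le\theta\le a_j2^{-g}<1$ and $a_j$ is the number of $j$-active occurrences.*

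**Proof.** The three conditions are necessary by Lemma 2.4. Suppose that they hold. Choose $e$ uniformly among the states with $[\neg\gamma_t]\subseteq e\subseteq[\alpha_t]$. This amounts to tossing a fair coin for each member of $[\alpha_t\wedge\gamma_t]$. The inclusions attached to true occurrences all hold.

For a false occurrence $L_j\chi$, we need $e$ to meet the nonempty set $[\alpha_t\wedge\neg\chi^t]$. This is certain if the set meets $[\neg\gamma_t]$. Otherwise each of its members has its own coin, and there are at least $g$ of them. So the probability of failure is at most $2^{-g}$.

For a false occurrence $N_j\chi$, we need $e$ to omit a member of $[\gamma_t\wedge\neg\chi^t]$, and the argument is symmetric. Summing over the occurrences gives the bound. ∎

A *description* for a formula consists of an assignment to $\Phi_0$ and a realizable $j$-guess $t_j$ for each agent $j$. It determines the truth value of the formula. Its *entropy* is the sum
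$$\sum_{j=1}^n|\alpha_{t_j}\wedge\gamma_{t_j}|_j^{k-1}.$$
This is the number of yes-or-no choices about the agents' states that the true occurrences leave open. By Lemma 3.3, the ordering of descriptions by entropy is independent of $\Phi$ and $k$.

**Theorem 3.5.** *Let $\varphi\wedge\psi$ have at most $a$ operators and depth at most $d$, where $d\ge1$. Let $\Phi$ be large and $k\ge d$. Consider the descriptions for $\varphi\wedge\psi$ that make $\psi$ true.*

*(a) If there are none, then $|\psi|_0^k=0$.*

*(b) Otherwise, let $c$ be the number of them that have maximum entropy, and let $c'$ be the number of those that also make $\varphi$ true. Then $|\psi|_0^k>0$ and*
$$\Big|\Pr{}_{\Phi,k}(\varphi\mid\psi)-\frac{c'}{c}\Big|\le 4M\,2^{-g}.$$

**Proof.** By Lemma 3.4, every world fits exactly one description, which proves (a). By the same lemma, a description of entropy $h$ fits $g2^h(1-\theta)$ worlds, where $0\le\theta\le a2^{-g}$.

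Let $h$ be the maximum entropy in (b). Any smaller entropy is at most $h-g$. There are at most $2^{m+a}$ descriptions, so
$$|\psi|_0^k=g2^h(c+\epsilon),\qquad|\varphi\wedge\psi|_0^k=g2^h(c'+\epsilon'),$$
where $|\epsilon|$ and $|\epsilon'|$ are at most $(a+1)2^{m+a}2^{-g}\le M2^{-g}\le\frac12$. Since $c\geq 1$ and $0\le c'\le c$,
$$\Big|\frac{c'+\epsilon'}{c+\epsilon}-\frac{c'}{c}\Big|\le\frac{|\epsilon'|+|\epsilon|}{c+\epsilon}\le4M2^{-g}.\qquad∎$$

In case (b), we define the *degree of belief* $\Pr(\varphi\mid\psi)$ to be $c'/c$. It is the limit of $\Pr_{\Phi,k}(\varphi\mid\psi)$ as $|\Phi|\to\infty$, however $k\ge d$ varies along the way. The error is doubly exponentially small in the number of unmentioned propositions. Theorem 4.1 will show that case (b) holds exactly when $\psi$ is consistent.

For example, $\Pr(L_1p\mid L_1p\vee L_1q)=\frac12$, whereas $\Pr(L_1p\mid L_1p\vee L_1(q\wedge r))=1$. Given the choice, counting attributes to an agent the weaker piece of knowledge.

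### 3.3 Complexity

The entropies are in general far too large to write down. Fortunately, we only need to compare them.

**Theorem 3.6.** *Given $\varphi$ and $\psi$, one can decide in polynomial space whether $\Pr(\varphi\mid\psi)$ is defined, and compute it if so. If $n\ge2$, deciding whether it equals 1 is PSPACE-complete, even when $\varphi$ is basic and $\psi$ is true.*

**Proof.** We first compare two sums by following the proof of Lemma 3.3. At $d=0$, count satisfying assignments. At $d\ge1$, run through the indices of the two sums, testing feasibility recursively. For each feasible index $r$, run through the indices again and add up the signs of the feasible ones whose exponent equals that of $r$. Signs that come from the second sum are reversed, and equality of exponents is tested recursively. Retain an index of largest exponent among those with a nonzero total. Return the sign of its total, or zero if there is no such index.

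Each call stores a constant number of indices and counters, all of polynomial length. The recursion has depth $d$. The formulas passed to a recursive call consist of disjoint parts of a formula of the current call, with $O(a+1)$ additional symbols. So the total space is polynomial. To find $c$ and $c'$, run through the assignments and guesses, using these comparisons to test realizability and to compare entropies.

For hardness, we reduce from satisfiability in the modal logic K, which is PSPACE-complete [12]. Given a formula $\chi$ with a single box operator, replace the outermost boxes by $L_2$, the next ones by $L_1$, and so on alternately. The result $\chi^*$ is basic and 1-objective.

For $k$ at least the depth of $\chi$, the formula $\chi$ is satisfiable iff $[\chi^*]_1^k\ne\emptyset$. In one direction, take a tree model of height at most $k$. Turn its nodes into alternatives for agents 1 and 2 at alternate levels, starting from the leaves. Each alternative has the truth assignment of its node. Its state for the other of these two agents is the set of alternatives made from the node's children (or $*$ at depth 0), and its remaining states are arbitrary. In the other direction, read membership in these states as accessibility.

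If $\chi$ is unsatisfiable, every state satisfies $L_1\neg\chi^*$. Otherwise a fraction of at most $2^{-g}$ of them do. So $\Pr(L_1\neg\chi^*\mid\mathit{true})=1$ iff $\chi$ is unsatisfiable. ∎

### 3.4 Discussion

As limits of conditional probabilities, degrees of belief are additive and obey the product rule. Say that $\psi$ *normally implies* $\varphi$ if $\Pr(\varphi\mid\psi)=1$. This gives a nonmonotonic consequence relation that applies to every consistent knowledge base, including disjunctive ones and those that concern several agents. Because all the limits exist, the relation satisfies rational monotony. If $\psi$ normally implies $\varphi$ but does not normally imply $\neg\chi$, then $\Pr(\chi\mid\psi)>0$, so $\psi\wedge\chi$ normally implies $\varphi$.

## 4 What Does Counting Say About Only Knowing?

### 4.1 The Axioms

We first identify the knowledge bases on which we can condition. Belle and Lakemeyer [2] showed that their structures, over an infinite vocabulary, agree with the logic of [9]. The following is the finite counterpart of their result.

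**Theorem 4.1.** *$\Pr(\varphi\mid\psi)$ is defined iff $\psi$ is consistent with AX′.*

**Proof.** Call a formula *finitely valid* if every description for it makes it true. Realizability is independent of depth, so Lemma 3.4 gives a dichotomy. A finitely valid formula holds at every world with a large vocabulary and sufficiently deep states. Any other formula fails at some world for every large vocabulary and every choice of sufficiently great depths for the agents. It suffices to show that finite validity coincides with provability.

In a derivation, replace each subformula $\mathit{Val}(\chi)$, innermost first, by *true* if $\chi$ is finitely valid and by *false* otherwise. We claim that every line becomes finitely valid.

The dichotomy gives this for the rules, the tautologies, the distribution axioms and V2. Axiom A4 holds because $L_i$ and $N_i$ leave $i$'s state unchanged. For A5′, an alternative that falsifies $\alpha$ lies either inside or outside $i$'s state, so it refutes $L_i\alpha$ or $N_i\alpha$. For V4, combine an alternative that satisfies $\alpha$ with a state that satisfies $\sigma$. Finally, the antecedent of V3 says that the guess displayed in its consequent is realizable, so Lemma 3.4 applies.

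Thus provable formulas are finitely valid. If $\chi$ is not provable, then $\neg\mathit{Val}(\chi)$ is provable by Proposition 2.1. By the claim, $\mathit{Val}(\chi)$ is replaced by *false*, so $\chi$ is not finitely valid. ∎

### 4.2 Knowing as Only Knowing

Call a formula *$i$-basic* if it has no $i$-active occurrence of $N_i$. Every basic formula is $i$-basic.

**Lemma 4.2.** *Let $\alpha$ be $i$-objective, and let $\beta$ be $i$-basic with at most $a$ operators. With probability at least $1-a2^{-g}$, a uniformly random subset of $[\alpha]$ confirms the same $i$-guess for $\beta$ as $[\alpha]$ does.*

**Proof.** Let $[\alpha]$ confirm $t$. By Lemma 2.4, a subset of $[\alpha]$ confirms $t$ provided that it meets $[\alpha\wedge\neg\chi^t]$ for each false occurrence $L_i\chi$. Each of these sets is nonempty, so it has at least $g$ members. ∎

**Theorem 4.3.** *Let $\alpha$ be $i$-objective, and let $\beta$ be $i$-subjective and $i$-basic. Then $\Pr(\beta\mid L_i\alpha)$ is 1 if $\vdash O_i\alpha\Rightarrow\beta$, and 0 otherwise.*

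**Proof.** The only state that satisfies $O_i\alpha$ is $[\alpha]$. By Theorem 4.1, for large $\Phi$ it satisfies $\beta$ iff $\vdash O_i\alpha\Rightarrow\beta$. The states that satisfy $L_i\alpha$ are the subsets of $[\alpha]$, so Lemma 4.2 gives the result. ∎

The restriction on $\beta$ is needed, since $O_i\alpha$ itself has probability 0 given $L_i\alpha$ when $\alpha$ is consistent.

The theorem extends to any $i$-subjective, $i$-basic knowledge base $\psi$ for which $\vdash\psi\Rightarrow L_i\alpha$ and $\vdash O_i\alpha\Rightarrow\psi$, since then $\Pr(\psi\mid L_i\alpha)=1$. Such a $\psi$ has a unique state of greatest ignorance, which is the idea behind the honest formulas of [7, 10]. Theorem 3.5 also supplies answers when there is no such state.

### 4.3 Defaults Under Partial Information

Suppose now that $\alpha$ refers to the agent's own beliefs. There may then be several states that satisfy $O_i\alpha$, or none. They are the semantic counterparts of Moore's stable expansions [9, 13, 14], and we call them the *expansions* of $\alpha$.

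Conditioning on $L_i\alpha$ does not single them out. Take the default $\alpha=(\neg L_i\neg p\Rightarrow p)$. The states that satisfy $L_i\alpha$ are the subsets of $[p]$ and the subsets of $[\neg p]$, so $\Pr(L_ip\mid L_i\alpha)=\frac12$. This is reasonable if all we know is that the agent believes $\alpha$.

In the situation of the introduction, however, Jack knows that Jill's knowledge base *consists of* $\alpha$ and some further facts. What he should count are the possibilities for these facts. This can be expressed in our language. Let $r$ be a new proposition, and let $\chi^r$ result from changing the body $\xi$ of every $i$-active occurrence $L_i\xi$ in $\chi$ to $r\Rightarrow\xi$. Put
$$\kappa_i(\alpha)=L_i(r\Leftrightarrow\alpha^r).$$
We take the agent's actual beliefs to be her beliefs conditional on $r$. We explain this choice after the theorem.

**Theorem 4.4.** *Let $\alpha$ be $i$-basic, let $\beta$ be $i$-subjective and $i$-basic, and suppose that $r$ occurs in neither. The number $s$ of expansions of $\alpha$, and the number $s'$ of them that satisfy $\beta$, are the same for all sufficiently large vocabularies and depths. If $s\ge1$, then*
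$$\Pr(\beta^r\mid\kappa_i(\alpha))=s'/s.$$

**Proof.** Let $t$ range over the $i$-guesses for $\alpha\wedge\beta$, and call $t$ *stable* if the state $[\alpha^t]$ confirms it. A state that confirms $t$ satisfies $O_i\alpha$ iff it equals $[\alpha^t]$. So the expansions correspond one-to-one to the stable guesses. By Lemma 2.4, stability depends only on which of certain counts vanish. Lemma 3.3 now gives the first assertion.

By induction, a modified occurrence holds at a state $e$ iff the original occurrence holds at $e\cap[r]$. So the states that satisfy $\kappa_i(\alpha)$ fall into disjoint classes
$$C_t=\{e\subseteq[r\Leftrightarrow\alpha^t]: e\cap[r]\text{ confirms }t\}.$$
The formula $\beta^r$ holds throughout $C_t$ if $t$ makes $\beta$ true, and fails throughout $C_t$ otherwise.

Changing the truth value of $r$ in an alternative does not affect $\alpha^t$ or any of the formulas $\chi^t$. This has two consequences. First, $|r\Leftrightarrow\alpha^t|=|\Omega_i|/2$ for every $t$. Second, the states $[r\wedge\alpha^t]$ and $[\alpha^t]$ confirm the same guess.

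If $e$ is a uniformly random subset of $[r\Leftrightarrow\alpha^t]$, then $e\cap[r]$ is a uniformly random subset of $[r\wedge\alpha^t]$. By Lemma 4.2, $|C_t|/2^{|\Omega_i|/2}$ therefore tends to 1 if $t$ is stable, and to 0 otherwise. Summing over $t$ gives the result. ∎

To interpret $\kappa_i(\alpha)$, erase the truth value of $r$ from each alternative. This turns the subsets $e$ of $[r\Leftrightarrow\alpha^t]$ into arbitrary sets $B$ of alternatives with $r$ erased. It turns $e\cap[r]$ into $B\cap[\alpha^t]$. So we are counting pairs that consist of a body of further facts $B$ and an expansion of $\alpha$ together with $B$.

**Example 4.5.** Let Jill be agent 2, and let $p$ say that Tweety flies. The default $\neg L_2\neg p\Rightarrow p$ has the single expansion $[p]$. If Jack knows only that it is part of her knowledge base, then he assigns degree of belief 1 to her concluding that Tweety flies. He need not assume that she knows nothing else. If her knowledge base instead contains $(\neg L_2p\Rightarrow q)\wedge(\neg L_2q\Rightarrow p)$, he assigns degree $\frac12$ to each of the expansions $[p]$ and $[q]$.

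Morgenstern [15] proposed default principles for attributing this kind of reasoning to other agents. Theorem 4.4 obtains such attributions by counting.

## 5 Degrees of Belief About Degrees of Belief

The agents inside a structure can count too. Let each agent regard the alternatives in her state as equally likely. A world then determines a hierarchy of probabilistic beliefs, and we can ask what a knowledge base tells us about it.

*Terms* are built from rational constants and indicators $1_\varphi$ by addition, multiplication and operators $A_i$. If $i$'s state is $e$, the value of $A_if$ is the average of $f$ over the worlds $(o,e)$ with $o\in e$. It is 0 if $e$ is empty. For instance, $A_1A_21_p$ is agent 1's expectation of the probability that agent 2 gives to $p$. The depth of $1_\varphi$ is that of $\varphi$, and each $A_i$ adds one. Each term is bounded, independently of $\Phi$ and $k$.

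**Theorem 5.1.** *Let $\psi$ be consistent, and let $\psi$ and the terms $f_1,\dots,f_s$ have depth at most $d$, where $d\geq1$. Choose a world of depth $k\ge d$ uniformly among those that satisfy $\psi$. As $|\Phi|\to\infty$, the joint distribution of $f_1,\dots,f_s$ converges weakly to a distribution with finite support. Its points and their probabilities are rational, computable and independent of $k$.*

**Proof.** Call a term *reduced* if it is a polynomial in factors of the forms $1_p$, $1_{L_j\chi}$, $1_{N_j\chi}$ and $A_jh$, where $h$ is reduced and *$j$-objective*. This means that none of the factors of $h$ belongs to agent $j$. Factors that belong to $j$ are constant in the average that defines $A_j$, so they can be moved outside it. Hence every term equals a reduced term of no greater depth.

Assume that $g\ge2$. We partition the sets $\Omega_i^k$, for $0\le i\le n$, into *cells*. A 0-cell fixes the assignment to $\Phi_0$. The *$d$-profile* of a state $e$ of agent $j$ is a function $\lambda$ on her $(d-1)$-cells. For a cell $\sigma$, the value $\lambda(\sigma)$ is $0$ if $e$ contains none of $\sigma$, it is $1$ if $e$ contains all of $\sigma$, and it is $\frac12$ otherwise. A $d$-cell fixes the assignment to $\Phi_0$ and the $d$-profile of each state.

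By induction, every such choice gives a cell with at least $g$ members. Each cell is defined by a formula, since $\lambda(\sigma)=0$ is expressed by $L_j\neg\sigma$ and $\lambda(\sigma)=1$ by $N_j\neg\sigma$. By induction and Lemma 2.4, an $i$-objective formula of depth at most $d$ is constant on each $d$-cell of $\Omega_i^k$.

We claim that if $f$ is a reduced $i$-objective term of depth at most $d$, and $\tau$ is a $d$-cell of $\Omega_i^k$, then $f$ converges in probability on $\tau$ to a rational constant $f(\tau)$. The proof is by induction on $d$. Indicators are constant on $\tau$, so it suffices to consider a factor $A_jh$.

In a uniformly random member of $\tau$, agent $j$'s state $e$ is uniform among the states with some profile $\lambda$. If $\lambda$ is identically zero, then $A_jh=0$. Otherwise, consider a $(d-1)$-cell $\sigma$. By the induction hypothesis and boundedness, the average of $h$ over $\sigma$ tends to $h(\sigma)$. We have, in probability,
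$$\frac1{|\sigma|}\sum_{o\in e\cap\sigma}h(o)\to\lambda(\sigma)h(\sigma),\qquad\frac{|e\cap\sigma|}{|\sigma|}\to\lambda(\sigma).\tag{2}$$
This is immediate when $\lambda(\sigma)$ is 0 or 1. When it is $\frac12$, the set $e\cap\sigma$ is chosen by fair coin tosses, conditioned on avoiding an event of probability $2^{1-|\sigma|}$. Without the conditioning, both quantities have variance $O(1/|\sigma|)=O(1/g)$. So (2) follows from Chebyshev's inequality.

Let $\rho$ be the disjunction of the cells with $\lambda(\sigma)>0$. By Theorem 3.5, $|\sigma|/|\rho|$ tends to $\Pr(\sigma\mid\rho)$ for these cells. Hence $A_jh$ converges in probability to the rational number
$$\frac{\sum_\sigma\lambda(\sigma)\Pr(\sigma\mid\rho)\,h(\sigma)}{\sum_\sigma\lambda(\sigma)\Pr(\sigma\mid\rho)},\tag{3}$$
whose denominator is at least $\frac12$. This proves the claim.

Finally, $\psi$ is a union of $d$-cells of $\Omega_0^k$. The limit distribution gives each such cell $\tau$ the weight $\Pr(\tau\mid\psi)$, placed at the point $(f_1(\tau),\dots,f_s(\tau))$. ∎

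Formula (3) assigns to each nonzero profile a probability distribution over the other agents' profiles and the facts. So a purely qualitative knowledge base determines a distribution over finitely many probabilistic belief hierarchies. We next show that every finite rational hierarchy can be specified in this way.

Fix a finite set $\Psi$ of propositions. A *rational hierarchy* of depth 0 is a dummy object. One of depth $d+1$ for agent $i$ is a finitely supported distribution with rational probabilities. Each of its outcomes consists of an assignment to $\Psi$ and a hierarchy of depth $d$ for each other agent. By taking expectations, such a hierarchy gives a value to each reduced term $A_ih$ of depth at most $d+1$ whose only indicators are those of propositions in $\Psi$.

**Proposition 5.2.** *For every rational hierarchy $u$ there is a consistent basic formula $\psi_u$, using auxiliary propositions, given which each such term converges in probability to its value under $u$.*

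**Proof.** Let $D$ be a common denominator for all the probabilities that occur in $u$, at any level. Let $b_1,\dots,b_D$ be distinct complete conjunctions of literals over a set of auxiliary propositions. For a hierarchy of depth 0, use the formula *true*.

A hierarchy $w$ of positive depth that occurs in $u$, say for agent $j$, can be written as the uniform distribution on a list of $D$ outcomes $(v_x,(w_{x,l})_{l\ne j})$. Identify the assignment $v_x$ with a conjunction of literals, and put
$$\psi_w=L_j\bigvee_{x=1}^D\Big(b_x\wedge v_x\wedge\bigwedge_{l\ne j}\psi_{w_{x,l}}\Big).$$

By induction, for given $\Phi$ and $k$, the number of states that satisfy $\psi_w$ is positive and depends only on the depth of $w$. So the $D$ disjuncts define disjoint sets of equal size, at least $g$. A uniformly random state that satisfies $\psi_w$ is a uniformly random subset of their union. As in (2), each disjunct receives weight $1/D$ in the limit. The result follows by induction on the depth. ∎

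## 6 Common Knowledge

Only knowing can be combined with common knowledge [3], but a structure of finite depth can represent only finitely many levels of it. We therefore examine its finite approximations. Put
$$K_i^0=\mathit{true},\qquad K_i^{\ell+1}=L_i\Big(\alpha\wedge\bigwedge_{j\ne i}K_j^\ell\Big),\qquad C^\ell\alpha=\bigwedge_iK_i^\ell.$$
Because the agents are introspective, $C^\ell\alpha$ says that everyone knows $\alpha$, everyone knows that everyone knows it, and so on up to level $\ell$.

**Theorem 6.1.** *For all $\varphi$, $\psi$ and $\alpha$, the sequence $\Pr(\varphi\mid\psi\wedge C^\ell\alpha)$, for $\ell=1,2,\dots$, is eventually periodic, where "undefined" counts as a value. A period and a point from which it applies can be computed.*

**Proof.** A *template* for agent $j$ is a Boolean combination of members of $\Phi_0$, modal subformulas of $\varphi$, $\psi$ and $\alpha$ that belong to agents other than $j$, and placeholders $Z_l$ with $l\ne j$. There are finitely many templates up to propositional equivalence, and we fix one representative of each. If $X$ is a sum of templates, let $X[\ell]$ result from substituting $K_l^\ell$ for each $Z_l$. Let $T_\ell$ be the finite table that gives the outcome of comparing $X[\ell]$ with $Y[\ell]$, for all such sums $X$ and $Y$. This is well defined by Lemma 3.3, with $a$ chosen large enough for the given $\ell$.

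Expand a template at level $\ell+1$ by Lemma 3.2. The active occurrences contributed by $K_l^{\ell+1}$ are that formula itself and the $l$-active occurrences in its copy of $\alpha$. So the list of indices does not depend on $\ell$. The formulas that determine feasibility and exponents are templates at level $\ell$, and which templates they are does not depend on $\ell$ either. The proof of Lemma 3.3 therefore computes $T_{\ell+1}$ from $T_\ell$ by a fixed rule.

In the same way, the realizability and entropy of the descriptions for $\varphi\wedge\psi\wedge C^{\ell+1}\alpha$ are determined by $T_\ell$. By Theorem 3.5, so is the degree of belief. There are finitely many possible tables, and we can compute $T_0,T_1,\dots$ until one repeats. ∎

So if $\psi\wedge C^\ell\alpha$ is consistent for all $\ell$, the running averages of the sequence converge to a computable rational number. The sequence itself need not converge.

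**Proposition 6.2.** *Take two agents, and let*
$$\alpha=\big(p\Rightarrow L_1(p\wedge q)\wedge L_2p\big)\wedge\big(\neg p\Rightarrow L_1\neg p\wedge L_2(\neg p\wedge q)\big).$$
*For $\ell\ge1$, $\Pr(L_1p\mid C^\ell\alpha)$ is 1 if $\ell$ is odd and 0 if $\ell$ is even.*

**Proof.** Let $x_\ell^k$ be the number of states in $S_1^k$ that satisfy $K_1^\ell\wedge L_1(p\wedge q)$, and let $y_\ell^k$ be the number that satisfy $K_1^\ell\wedge L_1\neg p$. Exchanging the agents and negating $p$ leaves $\alpha$ unchanged. So $x_\ell^k$ also counts the states of agent 2 that satisfy $K_2^\ell\wedge L_2(\neg p\wedge q)$, and $y_\ell^k$ counts those that satisfy $K_2^\ell\wedge L_2p$.

The states counted by $x_{\ell+1}^{k+1}$ are the subsets of $[p\wedge q\wedge L_2p\wedge K_2^\ell]$. Those counted by $y_{\ell+1}^{k+1}$ are the subsets of $[\neg p\wedge L_2(\neg p\wedge q)\wedge K_2^\ell]$. Thus
$$\log_2x_{\ell+1}^{k+1}=2^{|\Phi|-2}\,y_\ell^k,\qquad\log_2y_{\ell+1}^{k+1}=2^{|\Phi|-1}\,x_\ell^k.$$
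Clearly $x_0/y_0\to0$ as $|\Phi|\to\infty$. By these equations, $x_\ell/y_\ell$ tends to infinity for odd $\ell$ and to 0 for even $\ell$.

For $\ell\ge1$, every state that satisfies $K_1^\ell$ is of one of these two kinds, and only the empty state is of both. The formula $L_1p$ holds at all states of the first kind and at no nonempty state of the second. Finally, the conjunct $K_2^\ell$ concerns only agent 2's state, so it cancels from the ratio. ∎

In this example the deepest constrained level decides the answer, and that level belongs to each agent in turn. Theorem 3.5 says that depth is irrelevant once it exceeds the depth of the knowledge base. With common knowledge, no such point is ever reached.

## 7 Conclusion

Counting finite belief hierarchies gives degrees of belief for every consistent knowledge base in the propositional language of multi-agent only knowing, at the same worst-case cost as deduction. It also gives a reason for the laws of only knowing. They hold in all sufficiently rich finite structures, and the basic beliefs of an agent who only knows an objective formula are those of almost every agent who knows it.

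Our results do not cover all that the original random-worlds method covers. A knowledge base cannot contain statistical or probabilistic assertions, although Proposition 5.2 shows that particular rational hierarchies can be encoded. Assertions about proportions would replace the powers of two in Lemma 3.2 by sums of binomial coefficients, and our cancellation argument would no longer apply. We have also not treated quantifiers, or agents whose beliefs are required to be true. Whether the limits exist in these settings is open. Like other uses of indifference, ours depends on which propositions are taken as primitive.
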